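# A Single Proof of Two Global Error Bounds for Strongly Monotone Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita and Fukushima introduced two unconstrained merit functions for the variational inequality problem. They proved that, for a strongly monotone mapping and suitably small parameters, each lies between two positive multiples of the squared distance to the solution. We derive both theorems from one chain of three elementary inequalities, by pairing the parameters so that their sum is the modulus of strong monotonicity. The chain covers the full parameter ranges of both theorems and at least doubles the lower constants of the 1994 manuscript. It requires no projection and no previously established property of gap functions. We also prove directly, under the original hypotheses, that the zeros of the two functions are the solutions of the problem.

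**Key words.** Variational inequality problem, gap function, Moreau-Yosida regularization, strong monotonicity, global error bounds.

**AMS subject classifications.** 47H05, 49J40, 90C33

**Abbreviated title.** A single proof of two error bounds for VI

## 1. Introduction

A merit function turns a variational inequality into a minimization problem, and an error bound relates its value to the distance from the solution; see [9] for a survey. Yamashita and Fukushima [11] found two merit functions that give such bounds on the whole space for strongly monotone problems, with no Lipschitz condition. The aim of this paper is to simplify the proof of that result.

Let $S\subseteq R^n$ be nonempty, closed and convex, and let $F:R^n\to R^n$ be continuous. A point $x^*\in S$ solves the variational inequality problem (VIP) if

$$\langle F(x^*),y-x^*\rangle\ge 0\quad\text{for all } y\in S. \tag{1}$$

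We call $F$ strongly monotone on $S$ with modulus $\mu>0$ if

$$\langle F(z)-F(y),z-y\rangle\ge\mu\|z-y\|^2\quad\text{for all } y,z\in S. \tag{2}$$

We begin by recalling the functions involved. For $\alpha,\beta\ge0$, put

$$f(z;\alpha)=\sup_{y\in S}\left\{\langle F(z),z-y\rangle-\alpha\|z-y\|^2\right\}, \tag{3}$$

$$h(z;\beta)=\sup_{y\in S}\left\{\langle F(y),z-y\rangle+\beta\|z-y\|^2\right\}, \tag{4}$$

where the value $+\infty$ is allowed. The first is Auslender's gap function [1] when $\alpha=0$ and Fukushima's regularized gap function [5] when $\alpha>0$. The second is treated in [8] for $\beta=0$ and in [11] for $\beta>0$. The merit functions of [11] are their Moreau-Yosida regularizations with parameter $\lambda>0$:

$$\phi_f(x;\alpha,\lambda)=\inf_{z\in S}\left\{f(z;\alpha)+\lambda\|x-z\|^2\right\}, \tag{5}$$

$$\phi_h(x;\beta,\lambda)=\inf_{z\in S}\left\{h(z;\beta)+\lambda\|x-z\|^2\right\}. \tag{6}$$

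The main result of [11] consists of its Theorems 4.1 and 4.2. (Statement numbers and constants refer to the 1994 manuscript.) They assert that, under (2), the solution $x^*$ satisfies, for all $x\in R^n$ and $\lambda>0$,

$$\tfrac14\min\{\mu-\alpha,\lambda\}\|x-x^*\|^2\le\phi_f(x;\alpha,\lambda)\le\lambda\|x-x^*\|^2\quad\text{if } 0\le\alpha<\mu, \tag{7}$$

$$\tfrac14\min\{\beta,\lambda\}\|x-x^*\|^2\le\phi_h(x;\beta,\lambda)\le\lambda\|x-x^*\|^2\quad\text{if } 0<\beta\le\mu. \tag{8}$$

The proof in [11] treats the two functions in parallel and rests on five lemmas. Two describe the zeros of $f$ and $h$, drawing on earlier work such as [5, 8]. Two give the quadratic growth of $f$ and $h$ on $S$, the one for $f$ being quoted from [7, 10]. The fifth concerns the projection of a midpoint onto $S$. This last lemma can be replaced by $\|u\|^2+\|v\|^2\ge\frac12\|u+v\|^2$, which improves $\frac14$ to $\frac12$ and gives the shortest earlier proof known to us. That shortcut is not ours. We recall it from the journal version of [11] and from extensions such as [6], although we have not rechecked those texts. With the shortcut, four bounds still have to be proved, two for each function.

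Our observation is that two of these four bounds need no proof of their own. The substitution $\beta=\mu-\alpha$ maps the parameter range of (7) exactly onto that of (8), and under it strong monotonicity gives $\phi_h\le\phi_f$ at once. It therefore suffices to bound $\phi_h$ from below and $\phi_f$ from above. These are the two bounds that need no monotonicity: one follows by taking $y=x^*$ in (4), and the other by taking $z=x^*$ in (5).

Both choices of test point are already made in [11]. Comparisons of $h$ with $f$ are also known. The inequality $h(\cdot\,;\mu)\le f(\cdot\,;0)$ is contained in [11, (6)], and Charitha, Dutta and Luke [3, (11)] use $h(\cdot\,;0)\le f(\cdot\,;\mu)$ to show that $h(\cdot\,;0)$ is finite. These are the two endpoints of Lemma 2.1 below. The auxiliary problems underlying (3) and (4) are studied together in [2]. What we add is the use of the comparison along the whole segment $\alpha+\beta=\mu$ to merge (7) and (8).

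The complete proof of (7) and (8) consists of Lemma 2.1, Theorem 3.1 and Corollary 3.1. Section 2 also contains a self-contained proof of the equivalence theorem [11, Theorem 2.1], on which the error bounds do not depend.

## 2. VIP as unconstrained minimization

This section compares the two merit functions and identifies their zeros. The comparison is the only place in the proofs where (2) is used directly.

**Lemma 2.1** *Let $F$ be strongly monotone on $S$ with modulus $\mu$, and let $\alpha,\beta\ge0$ satisfy $\alpha+\beta=\mu$. Then, for every $\lambda>0$,*

$$\phi_h(x;\beta,\lambda)\le\phi_f(x;\alpha,\lambda)\quad\text{for all } x\in R^n.$$

**Proof.** Since $\mu=\alpha+\beta$, inequality (2) can be written as

$$\langle F(y),z-y\rangle+\beta\|z-y\|^2\le\langle F(z),z-y\rangle-\alpha\|z-y\|^2 .$$

Take the supremum over $y\in S$, add $\lambda\|x-z\|^2$, and take the infimum over $z\in S$. □

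The next result is [11, Theorem 2.1]. Here $F$ is called pseudo-monotone on $S$ if, for $x,y\in S$, the inequality $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$. The proof applies Minty's classical line segment argument to both functions together.

**Theorem 2.1** *Let $\alpha,\beta\ge0$, $\lambda>0$ and $x\in R^n$.*

*(a) Both $\phi_f(x;\alpha,\lambda)$ and $\phi_h(x;\beta,\lambda)$ are nonnegative.*

*(b) The point $x$ solves VIP if and only if $\phi_f(x;\alpha,\lambda)=0$.*

*(c) If $F$ is pseudo-monotone on $S$, then $x$ solves VIP if and only if $\phi_h(x;0,\lambda)=0$.*

*(d) If $F$ is strongly monotone on $S$ with modulus $\mu\ge\beta$, then $x$ solves VIP if and only if $\phi_h(x;\beta,\lambda)=0$.*

**Proof.** The choice $y=z$ in (3) and (4) shows that $f$ and $h$ are nonnegative on $S$. This gives (a).

Let $x$ solve VIP. At $z=x$, every term in the supremum (3) is nonpositive, so (5) and (a) give $\phi_f(x;\alpha,\lambda)=0$. In case (c), the same reasoning applies to (4) and (6) with $\beta=0$. In case (d), Lemma 2.1 gives $0\le\phi_h(x;\beta,\lambda)\le\phi_f(x;\mu-\beta,\lambda)=0$.

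Conversely, suppose that $\phi_f(x;\alpha,\lambda)=0$ or $\phi_h(x;\beta,\lambda)=0$. Along a minimizing sequence $\{z^k\}\subseteq S$ in (5) or (6), both nonnegative summands tend to zero. In particular $z^k\to x$, so $x\in S$. Fix $y\in S$ and $t\in(0,1]$, and put $y_t=x+t(y-x)\in S$. Bound the supremum defining $f(z^k;\alpha)$ or $h(z^k;\beta)$ from below by its term at $y_t$. Letting $k\to\infty$ and dividing by $t$, we obtain, respectively,

$$\langle F(x),y-x\rangle\ge-\alpha t\|y-x\|^2\qquad\text{or}\qquad\langle F(y_t),y-x\rangle\ge\beta t\|y-x\|^2 .$$

In either case, $t\to0$ yields $\langle F(x),y-x\rangle\ge0$. □

Thus, in each of the cases (b)–(d), the unconstrained global minimizers of the merit function are exactly the solutions of VIP, provided that VIP has a solution.

## 3. Global error bounds

We now turn to (7) and (8). A continuous, strongly monotone mapping on a nonempty closed convex subset of $R^n$ gives a VIP with exactly one solution [4, Theorem 2.3.3]. As in [11], this classical fact serves only to supply the point $x^*$ named in the statements.

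The following theorem contains both error bounds.

**Theorem 3.1** *Let $F$ be strongly monotone on $S$ with modulus $\mu$, and let $x^*$ solve VIP. If $\alpha\ge0$, $\beta>0$, $\alpha+\beta=\mu$ and $\lambda>0$, then, for all $x\in R^n$,*

$$\frac{\beta\lambda}{\beta+\lambda}\|x-x^*\|^2\ \le\ \phi_h(x;\beta,\lambda)\ \le\ \phi_f(x;\alpha,\lambda)\ \le\ \lambda\|x-x^*\|^2 . \tag{9}$$

**Proof.** The middle inequality is Lemma 2.1. For the right one, take $z=x^*$ in (5) and note that $f(x^*;\alpha)\le0$ by (1). For the left one, take $y=x^*$ in (4). By (1), every $z\in S$ satisfies

$$h(z;\beta)+\lambda\|x-z\|^2\ \ge\ \beta\|z-x^*\|^2+\lambda\|x-z\|^2\ \ge\ \frac{\beta\lambda}{\beta+\lambda}\|x-x^*\|^2 .$$

The last step follows by putting $u=z-x^*$ and $v=x-z$ in the standard identity

$$(\beta+\lambda)\left(\beta\|u\|^2+\lambda\|v\|^2\right)=\beta\lambda\|u+v\|^2+\|\beta u-\lambda v\|^2 .\qquad\square$$

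Theorems 4.1 and 4.2 of [11] can now be read off.

**Corollary 3.1** *Let $F$ be strongly monotone on $S$ with modulus $\mu$, and let $x^*$ solve VIP. Then, for all $x\in R^n$ and $\lambda>0$, (7) holds for $0\le\alpha<\mu$ and (8) holds for $0<\beta\le\mu$, even with $\frac12$ in place of $\frac14$.*

**Proof.** Apply (9) with $\beta=\mu-\alpha$ for (7) and with $\alpha=\mu-\beta$ for (8), and use $\beta\lambda/(\beta+\lambda)\ge\frac12\min\{\beta,\lambda\}$. □

We remark that neither constant in (9) can be improved when $\alpha\le\beta$. Take $n=1$, $S=[0,\infty)$ and $F(x)=\mu x$, so that $x^*=0$. For $\alpha+\beta=\mu$, the expressions in braces in (3) and (4) both equal

$$\beta z^2-(\beta-\alpha)yz-\alpha y^2 .$$

If $\alpha\le\beta$, it follows that $f(z;\alpha)=h(z;\beta)=\beta z^2$ on $S$. Both merit functions then equal $\beta\lambda x^2/(\beta+\lambda)$ for $x\ge0$ and $\lambda x^2$ for $x\le0$.

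## 4. Concluding remarks

The chain (9) proves two theorems with about the work that the shortest earlier argument spends on one. The quadratic growth of $f$ on $S$ and the vanishing of $h$ at $x^*$ were the two steps of that argument that depended on monotonicity, and neither is a step in the proof of (9).

The chain also separates the roles of the hypotheses. Its outer inequalities use only that $x^*$ solves VIP, and its middle inequality uses only strong monotonicity. The proof of (9) never appeals to the continuity of $F$, the closedness or convexity of $S$, or finite dimension. Hence Theorem 3.1 and Corollary 3.1 remain true for a strongly monotone mapping on any subset of a real inner product space, as long as a solution exists.
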